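# ε-Private Retrieval from Regular Graphs of Large Girth: The Optimal Download at Large Degree and Large Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under perfect privacy, retrieving a file from any regular storage graph on $N$ servers requires a download of between $N/2$ and $N$ file lengths. We ask whether the shape of the graph remains this unimportant under $\epsilon$-privacy, and show that it does not. Consider $d$-regular graphs with $K$ files and girth at least $2h+2$, where $h$ is fixed and $d\to\infty$. We determine the optimal download up to a factor $1+o(1)$ whenever $Ke^{-\epsilon}=o(d^h)$. It passes through phases in which it decays as $e^{-\epsilon/2},e^{-3\epsilon/4},e^{-7\epsilon/8},\dots$. For regular generalized polygons the result holds whenever $\epsilon\to\infty$. In particular, the optimum for a projective plane is $(\sqrt2+o(1))Ne^{-3\epsilon/4}$ when $1\ll e^\epsilon\ll d^2$. Consequently, two graphs with the same $N$, $K$ and $d$ can differ in cost by a power of $d$. When $2^h\ge\log_2d$, we also determine the download within an absolute constant factor for every $\epsilon\ge0$. The schemes are linear with unit subpacketization, and the converses cover nonlinear protocols with any file length.

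## I. INTRODUCTION

A Private Information Retrieval (PIR) protocol lets a client read one file from a group of servers without revealing its index to any single server [1]. In graph-based PIR [2], the servers are the vertices of a graph and each file is an edge, stored at its two endpoints. Sadeh, Gu and Tamo [3] showed that the capacity of every regular graph on $N$ vertices lies between $1/N$ and $2/N$. For regular graphs, later work such as [4], [5] therefore concerns the constant in front of $1/N$.

Weak PIR gives up some privacy to reduce the download. The $\epsilon$-privacy metric [6], [7] allows the probability of each query to vary by a factor $e^\epsilon$ with the desired index. For fully replicated storage, the scaling of $\epsilon$ with the number of files was studied in [8]. Weak PIR on graphs was introduced by Vidya, Anand and Krishnan [9], under mutual information and maximal leakage. Seshadri and Krishnan [10], the closest earlier work, computed the $\epsilon$-privacy of that scheme and proved a converse. Their converse is explicit for complete graphs and is informative only for small $\epsilon$. Local PIR [11] is a different relaxation, in which only some servers are kept ignorant.

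We ask: *among regular graphs with the same numbers of servers and files, does a given leakage $\epsilon$ always buy the same rate?* The answer is no, and short cycles are what make the difference. Put $x=Ke^{-\epsilon}$ and define

$$
\gamma_h=1,\qquad \gamma_\ell=\min_{s\in\mathbb N}\Big\{1+\frac{x}{(d-1)^\ell s}+(s-1)\gamma_{\ell+1}\Big\}\quad(0\le \ell<h),\qquad \Gamma_h=\gamma_0. \tag{1}
$$

Our main result is that, for fixed $h$ and $d\to\infty$, every $d$-regular graph of girth at least $2h+2$ has optimal download $(1+o(1))\Gamma_h$ when $x=o(d^h)$. The contributions are organized as follows.

- Section II sets up the model and the basic properties of (1).
- Section III gives a protocol that cancels interference along a random tree grown from the desired edge. On generalized polygons, one further step extends its range to $x=o(d^{h+1})$.
- Section IV proves the matching converse. Its main point is that the traffic needed to hide different levels of the tree must add up, even for nonlinear protocols.
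- Section V derives the phases, the formulas for generalized polygons, and the separation between graphs of equal size and degree.

Several ingredients have earlier sources. Cancellation along edges goes back to [2], [3]. A tree of depth one is the retrieval pattern of the star-graph schemes in [3], [5], and dummy queries were used for $\epsilon$-privacy in [6]. The case $\alpha=0$, $\beta=1$ of Lemma 2 has the form of the exact-repair bound for regenerating codes. That bound was proved for linear codes by Prakash and Krishnan [12], and in general by Tian [13], who also uses conditional copies in the sense of [14]. Lemma 2 allows noisy side information and partial recovery, and it confines the bound to a window $[\alpha,\beta]$. Disjoint windows are what separate the levels.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathbb N=\{1,2,\dots\}$ and $X_I=(X_i)_{i\in I}$. Asymptotic statements refer to any sequence of pairs $(\mathcal G,\epsilon)$ with $h$ fixed and $d\to\infty$. We write $f\ll g$ for $f=o(g)$, and $f\sim g$ for $f/g\to1$.

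## II. SYSTEM MODEL AND PRELIMINARIES

### A. Storage Model

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a simple $d$-regular graph of girth at least $2h+2$, where $d\ge2$ and $h\ge1$. It has $N$ vertices and $K=Nd/2$ edges, and we put $\delta=d-1$. The files $W_e$, $e\in\mathcal E$, are independent and uniform, with $L$ bits each. All entropies are measured in units of $L$ bits.

Fix an edge $k$. Consider the non-backtracking walks of length at most $h$ that start at an endpoint of $k$ and do not begin with $k$. By the girth assumption they end at distinct vertices, so together with $k$ they form a tree $\mathcal T_k$. The *level* of a vertex is the length of its walk. Its *parent edge* is the last edge of that walk, or $k$ at level $0$.

There are $2\delta^\ell$ vertices at level $\ell$. A vertex at level $\ell<h$ has $\delta$ children, and all of its edges belong to $\mathcal T_k$. Reversing the walks gives the following fact.

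**Observation 1.** For each vertex $v$, edge $i$ at $v$, and $\ell\le h$, exactly $\delta^\ell$ edges $k$ place $v$ at level $\ell$ of $\mathcal T_k$ with parent edge $i$. Hence $d\sum_{\ell=0}^h\delta^\ell\le K$ and $N\ge2\delta^h$.

We call a connected $d$-regular bipartite graph of girth $2h+2$ and diameter $h+1$ a *generalized $(h+1)$-gon*. In such a graph $\mathcal T_k$ is spanning. Every edge outside $\mathcal T_k$ joins two level-$h$ vertices that descend from opposite endpoints of $k$.

### B. PIR Protocol and Weak Privacy

The desired index $\theta$ is uniform on $\mathcal E$. The client sends discrete queries $\mathcal Q=(Q_v)_{v\in\mathcal V}$, and $(\theta,\mathcal Q)$ is independent of the files. On query $q$, server $v$ returns a function $A_v(q)$ of its own files. We write $A_v=A_v(Q_v)$. Correctness means that $H(W_k\mid\mathcal Q,A_{\mathcal V},\theta=k)=0$ for all $k$.

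Put $\lambda=e^{-\epsilon}$. As in [10], a protocol is *$\epsilon$-private* if

$$
\mathbb P(Q_v=q\mid\theta=k)\ge\lambda\,\mathbb P(Q_v=q\mid\theta=k')\qquad\text{for all }v,q,k,k'. \tag{2}
$$

Its download is $D=\sum_vH(A_v\mid Q_v)$. Let $D^*=D^*(\mathcal G,\epsilon)$ be the infimum of $D$ over all correct $\epsilon$-private protocols and all $L$. The capacity is $1/D^*$.

### C. The Download Recursion

Recall that $x=K\lambda$, so $\lambda N=2x/d$. Put $x_\ell=x/\delta^\ell$ and

$$\psi(t)=\min_{s\in\mathbb N}\{t/s+s-1\},\qquad t\ge0.$$

The integer $s$ is a minimizer exactly when $s(s-1)\le t\le s(s+1)$, and then $s\le1+\sqrt t$. Thus $\psi$ is concave, and it interpolates linearly between the values $\psi(r(r+1))=2r$, $r=0,1,2,\dots$. Also

$$
\max\big\{2\sqrt t-1,\ \min\{t,\sqrt t\}\big\}\le\psi(t)\le2\sqrt t. \tag{3}
$$

With $t_\ell=x_\ell/\gamma_{\ell+1}$, the recursion (1) reads

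$$
\gamma_\ell=1+\gamma_{\ell+1}\psi(t_\ell). \tag{4}
$$

We also set $t_{-1}=d^2$.

**Lemma 1.** If $x=o(d^{h+1})$, then $t_{h-1}\ll\dots\ll t_0\ll t_{-1}$ and $\Gamma_h=o(d^h)$.

*Proof:* For $1\le\ell<h$ we have $t_{\ell-1}=\delta t_\ell\gamma_{\ell+1}/\gamma_\ell$. By (3) and (4), $\psi(t_\ell)\le\gamma_\ell/\gamma_{\ell+1}\le1+2\sqrt{t_\ell}$. Therefore

$$\frac{\delta\,t_\ell}{1+2\sqrt{t_\ell}}\le t_{\ell-1}\le\delta\max\{1,\sqrt{t_\ell}\}.$$

Since $t_{h-1}=x_{h-1}=o(d^2)$, the right inequality gives $t_\ell=o(d^2)$ for all $0\le\ell<h$. The left inequality then gives $t_\ell\ll t_{\ell-1}$. Finally, $\gamma_0\le\prod_{\ell=0}^{h-1}(1+2\sqrt{t_\ell})=o(d^h)$. ∎

For the non-asymptotic bounds we use a coarser recursion:

$$
y_\ell=\max\{1,x_\ell\},\qquad \Lambda_h=y_h,\qquad\Lambda_\ell=\sqrt{y_\ell\Lambda_{\ell+1}}\quad(0\le\ell<h). \tag{5}
$$

Since $y_\ell$ is non-increasing in $\ell$, we have $1\le\Lambda_\ell\le y_\ell$.

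## III. AN ε-PRIVATE RETRIEVAL SCHEME FOR GRAPHS OF LARGE GIRTH

### A. The Protocol

Let $L=1$. A query to $v$ is a set of edges at $v$. The server returns the XOR of the corresponding files, and returns nothing if the set is empty. The parameters of the protocol are *widths* $s_0,\dots,s_{h-1}\in[d]$, with $s_h=1$.

**Query Generation:**

*Step 1: Growing a tree.* The client activates a uniformly random endpoint of $\theta$, called the root. Each active vertex at level $\ell<h$ of $\mathcal T_\theta$ independently activates a uniformly random set of $s_\ell-1$ children. The query of an active vertex consists of its parent edge and the edges to its active children. All other queries are empty.

*Step 2: Closing the tree (used only for generalized polygons).* Each level-$h$ vertex descending from the other endpoint of $\theta$ is *selected* independently with probability $\rho$. Every edge joining a selected vertex to an active level-$h$ vertex is added to the queries of both its endpoints.

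*Step 3: Padding.* Some empty queries are replaced by dummy queries, as specified in Claim 1 below.

**Correctness:** Before padding, $\theta$ lies in exactly one query, and every other edge lies in zero or two. The XOR of the answers to the non-dummy queries is therefore $W_\theta$.

### B. Download Guarantees

**Theorem 1.** Let $\mathcal G$ be $d$-regular with girth at least $2h+2$.

(a) If $x=o(d^h)$, then $D^*\le(1+o(1))\Gamma_h$.

(b) The same holds if $x=o(d^{h+1})$ and every component of $\mathcal G$ is a generalized $(h+1)$-gon.

(c) For all $d\ge2$ and $\epsilon\ge0$, we have $D^*\le16\Lambda_0$.

All three bounds are attained by linear protocols with $L=1$.

### C. Proof of Theorem 1

Let $P_{v,k}$ be the law of the query to $v$ before padding, given $\theta=k$, and put $M_v(q)=\max_kP_{v,k}(q)$. Suppose that the expected number of nonempty queries before padding is at most $B$, and that $\sum_{q\ne\emptyset}M_v(q)\le m$ for every $v$. Put $C=B+\lambda Nm$.

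**Claim 1.** If $P_{v,k}(\emptyset)\ge1/2$ for all $v,k$, and $C+\lambda N\le N/2$, then padding gives an $\epsilon$-private protocol with download at most $C$.

*Proof:* For $q\ne\emptyset$, let $P'_{v,k}(q)=\max\{P_{v,k}(q),\lambda M_v(q)\}$. This adds total mass at most $\lambda m$, which we take from the empty query. The hypothesis gives $\lambda(m+1)\le1/2$, so $P'_{v,k}(\emptyset)\in[\lambda,1]$. For $q\ne\emptyset$ we have $P'_{v,k}(q)\in[\lambda M_v(q),M_v(q)]$. Hence (2) holds.

The client realizes $P'_{v,k}$ by replacing an empty query with $q$ with probability $(P'_{v,k}(q)-P_{v,k}(q))/P_{v,k}(\emptyset)$. This adds at most $\lambda Nm$ to the download. ∎

Let $n_\ell=\prod_{i<\ell}(s_i-1)$ be the number of active vertices at level $\ell$.

**Claim 2.** Without Step 2, we have $P_{v,k}(\emptyset)\ge1/2$, and we may take

$$
C=\sum_{\ell=0}^hn_\ell\Big(1+\frac{x_\ell}{s_\ell}\Big). \tag{6}
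$$

*Proof:* We take $B=\sum_\ell n_\ell$. A level-$\ell$ vertex is active with probability $n_\ell/(2\delta^\ell)\le1/2$. When active, its query is uniform over $\binom{\delta}{s_\ell-1}$ sets of size $s_\ell$. The server has $\binom d{s_\ell}=\frac d{s_\ell}\binom{\delta}{s_\ell-1}$ possible queries of this size. Bounding the maximum over $k$ by a sum over levels, we may take

$$m=\sum_{\ell=0}^h\frac{n_\ell\, d}{2\delta^\ell s_\ell}.$$

Now (6) follows from $\lambda N=2x/d$. ∎

*Proof of (a):* Take the widths to be minimizers in (1). By Lemma 1, $s_\ell\le1+\sqrt{t_\ell}=o(d)$, so they are admissible. Unrolling (1) gives

$$
\Gamma_h=\sum_{\ell<h}n_\ell\Big(1+\frac{x_\ell}{s_\ell}\Big)+n_h. \tag{7}
$$

Thus $C=\Gamma_h+n_hx_h\le(1+x_h)\Gamma_h=(1+o(1))\Gamma_h$. By Lemma 1 and Observation 1, $\Gamma_h=o(N)$ and $\lambda=x/K\to0$. So Claim 1 applies for large $d$.

*Proof of (b):* Use the same widths. Again $s_\ell=o(d)$, $\Gamma_h=o(N)$ and $\lambda\to0$. If $n_h=0$, then (6) equals $\Gamma_h$ and we are done. Otherwise, apply Step 2 and put

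$$\pi=n_h\delta^{-h},\qquad \rho=\delta^{-h}\sqrt{n_hx/\delta}.$$

By (7), $n_h\le\Gamma_h$ and $x/\delta\le s_0\Gamma_h/\delta=o(\Gamma_h)$. Lemma 1 then gives $\pi,\rho\to0$. In particular $P_{v,k}(\emptyset)\ge1/2$ still holds for large $d$.

Step 2 increases $B$ by at most $\rho\delta^h$, and it changes only the queries at level $h$. A level-$h$ vertex $v$ can receive a nonempty query $q$ in two ways.

- *The root is on the side of $v$, and $v$ is active.* This contributes at most $\frac\pi2\rho^{|q|-1}(1-\rho)^{d-|q|}$ to $P_{v,k}(q)$. The sum of this expression over all $q\neq\emptyset$ is at most $\pi/(2\rho)$.
- *The root is on the other side, and $v$ is selected.* The $\delta$ level-$h$ neighbours of $v$ descend from distinct children of the root, since otherwise there would be a cycle of length at most $2h$. The active ones are therefore obtained by choosing $s_0-1$ of them uniformly and keeping each independently with a common probability. So $|q|<s_0$, the law $\omega$ of $|q|$ does not depend on $k$, and $q$ is uniform given its size. The contribution is at most $\frac\rho2\,\omega(|q|)/\binom{\delta}{|q|}$. Its sum over all $q$ is $\frac\rho2\sum_w\omega(w)\frac d{d-w}$, which is at most $\rho$ once $s_0\le d/2$.

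Neither bound depends on $k$, so the level-$h$ term of $m$ may be replaced by $\pi/(2\rho)+\rho$. This gives

$$C\le\Gamma_h+\rho\delta^h+\frac{2x}d\Big(\frac\pi{2\rho}+\rho\Big)\le\Gamma_h+2\sqrt{n_hx/\delta}+\frac{2x}\delta=(1+o(1))\Gamma_h,$$

and Claim 1 applies.

*Proof of (c):* Put $\sigma_\ell=y_\ell/\Lambda_\ell\ge1$, so $\sigma_h=1$. For $\ell<h$ we have $\sigma_\ell=\Lambda_\ell/\Lambda_{\ell+1}$ and $\sigma_\ell^2=y_\ell/\Lambda_{\ell+1}\le\delta\sigma_{\ell+1}$. Hence $\sigma_\ell\le\delta$ for all $\ell$.

Take $s_\ell=\lceil\sigma_\ell/2\rceil$. Then (6) equals $C_0$, where $C_h=1+x_h$ and $C_\ell=1+x_\ell/s_\ell+(s_\ell-1)C_{\ell+1}$. We have $C_h\le2\Lambda_h$, and downward induction gives

$$C_\ell\le\Lambda_\ell+2\Lambda_\ell+\frac{\sigma_\ell}2\cdot6\Lambda_{\ell+1}=6\Lambda_\ell.$$

Also $\lambda N\le2y_0/\sigma_0=2\Lambda_0$. If $N\ge16\Lambda_0$, Claim 1 gives $D^*\le6\Lambda_0$.

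Otherwise we use the standard perfectly private protocol of download at most $N$. It draws a uniformly random subset of $\mathcal E$, sends each server its part of that subset, and toggles $\theta$ in the query of one endpoint. ∎

## IV. CONVERSE BOUND UNDER ε-PRIVACY

### A. Essential Inequalities

We begin with a single server. Let $X_1,\dots,X_d$ be independent finite random variables, and let $A$ be a function of them. For $p\in[0,1]$, let the random set $T$ contain each index independently with probability $p$, and put

$$F(p)=\mathbb E_T\,H(A\mid X_{[d]\setminus T}).$$

Thus $F$ is non-decreasing, with $F(0)=0$ and $F(1)=H(A)$.

A *test* $\tau$ consists of a target $i\in[d]$ and channels $X_j\to S_j$ for $j\ne i$, acting independently. Its gain and cost are

$$a(\tau)=I(X_i;A,S_{[d]\setminus\{i\}}),\qquad b(\tau)=\sum_{j\ne i}I(X_j;S_j).$$

**Lemma 2.** Give countably many tests weights $\nu(\tau)\ge0$, so that the tests with any one target have total weight at most $1$. Put $a=\sum_\tau\nu(\tau)a(\tau)$ and $b=\sum_\tau\nu(\tau)b(\tau)$. Then for $0\le\alpha<\beta\le1$, $p=\beta-\alpha$ and $t\ge0$,

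$$
t\,[F(\beta)-F(\alpha)]+b\ \ge\ \frac{\psi(p^2t)}p\,(a-\alpha b). \tag{8}
$$

Moreover, for every $\alpha\in[0,1]$,

$$
\frac1d\sum_{i=1}^dH(A\mid X_{[d]\setminus\{i\}})\le F(\alpha)+e^{-\alpha d}H(A). \tag{9}
$$

*Proof:* Give each index $j$ an independent uniform label $\xi_j\in[0,1]$. The index with the smallest label is uniform on $[d]$, and it belongs to $T=\{j:\xi_j\le\alpha\}$ except with probability $(1-\alpha)^d$. Since conditioning reduces entropy, this proves (9).

To prove (8), fix the labels and define

$$U=\{j:\xi_j>\beta\},\quad M=\{j:\alpha<\xi_j\le\beta\},\quad O=\{j:\xi_j\le\alpha\},\quad U_j=\{l:\xi_l>\xi_j\}.$$

Let $\Delta=H(A\mid X_U)-H(A\mid X_{U\cup M})$. Its average over the labels is $F(\beta)-F(\alpha)$.

We construct $Y^n=(Y^n_j)_{j\in M}$ for $n\ge0$. Each $Y_j^n$ is obtained from $X_j$ through a channel that uses fresh independent randomness. Let $Y^0$ be constant. Given $Y^{n-1}$, put

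$$Z_j^n=(A,\ X_{U_j},\ Y^{n-1}),$$

and let the channel producing $Y^n_j$ be the conditional law of $Z^n_j$ given $X_j$. This construction does not depend on the test. For any test, $(X_j,S_j,Y_j^n)$ and $(X_j,S_j,Z_j^n)$ have the same law.

The pairs $(X_j,Y_j^{n-1})$, $j\in M$, are independent of each other and of $X_U$. Hence

$$I(X_j;Y^n_j)=I(X_j;Z_j^n)=I(X_j;Y_j^{n-1})+I(X_j;A\mid X_{U_j},Y^{n-1}).$$

By the chain rule in decreasing order of labels, the last terms sum over $j\in M$ to

$$I(X_M;A\mid X_U,Y^{n-1})=H(A\mid X_U,Y^{n-1})-H(A\mid X_{U\cup M})\le\Delta.$$

It follows by induction that

$$
\sum_{j\in M}I(X_j;Y^n_j)\le n\Delta. \tag{10}
$$

Now take a test with target $i\in M$, and let $M_i=\{j\in M:\xi_j<\xi_i\}$. The variables $S_{U_i}$ are generated from a part of $Z_i^n$ by independent randomness, so

$$
a(\tau)\le I(X_i;Z^n_i,S_{M_i},S_O)\le I(X_i;Y_i^n)+I(X_i;S_{M_i}\mid Z_i^n)+\sum_{j\in O}I(X_j;S_j). \tag{11}
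$$

The last term comes from $I(X_i;S_O\mid Z^n_i,S_{M_i})\le I(X_{[d]},Y^{n-1},S_{M_i};S_O)=I(X_O;S_O)$.

For $j\in M_i$, the pair $(X_i,Z^n_i)$ is a function of $Z^n_j$, and $Y_j^{n-1}$ is a function of $Z_i^n$. Also, $S_{M_i\cap U_j}$ is generated from $Z_j^n$ by independent randomness. Therefore

$$
\begin{aligned}
I(X_i;S_{M_i}\mid Z^n_i)&=\sum_{j\in M_i}I(X_i;S_j\mid Z^n_i,S_{M_i\cap U_j})\\
&\le\sum_{j\in M_i}I(Z^n_j;S_j\mid Y^{n-1}_j)=\sum_{j\in M_i}\big[I(Y^n_j;S_j)-I(Y^{n-1}_j;S_j)\big].
\end{aligned}
$$

Substitute this into (11) and sum over $n=1,\dots,r$. The differences telescope, and $I(Y_j^r;S_j)\le I(X_j;S_j)$, so

$$r\,a(\tau)\le\sum_{n=1}^rI(X_i;Y^n_i)+\sum_{j\in M_i}I(X_j;S_j)+r\sum_{j\in O}I(X_j;S_j).$$

Multiply by $\nu(\tau)$ and sum over the tests with target in $M$. By (10) and the hypothesis on the weights, the first terms total at most $r(r+1)\Delta/2$.

We now average over the labels. For $j\ne i$, the events $\{i\in M\}$, $\{i\in M,\ j\in M_i\}$ and $\{i\in M,\ j\in O\}$ have probabilities $p$, $p^2/2$ and $p\alpha$. After rearranging,

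$$r(r+1)[F(\beta)-F(\alpha)]+p^2b\ge2r\,p\,(a-\alpha b).$$

This is (8) at $p^2t=r(r+1)$, and it also holds for $r=0$. Both sides of (8) are linear in $t$ between consecutive such points, so (8) holds for all $t\geq 0$. ∎

Now fix any correct $\epsilon$-private protocol with download $D$. Let $\mu_v(q)=\min_k\mathbb P(Q_v=q\mid\theta=k)$. By (2),

$$
\mu_v(q)\le\mathbb P(Q_v=q\mid\theta=k)\le\mu_v(q)/\lambda. \tag{12}
$$

Let $F_{v,q}$ be the function $F$ associated with the answer $A_v(q)$ and the $d$ files of $v$. Put

$$\Phi(p)=\sum_{v,q}\mu_v(q)F_{v,q}(p).$$

Then $\Phi$ is non-decreasing and $0=\Phi(0)\le\Phi(1)\le D$.

Let $\Omega_k$ be the set of edges outside $\mathcal T_k$. For $v\in\mathcal T_k$ with parent edge $i$, let $A_{\downarrow v}$ denote the answers of $v$ and all its descendants. Define

$$J(k,v)=I(W_i;A_{\downarrow v}\mid W_{\Omega_k},\mathcal Q,\theta=k),\qquad J_\ell=\frac1K\sum_k\ \sum_{v\text{ at level }\ell\text{ of }\mathcal T_k}J(k,v).$$

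The quantity $J_\ell$ plays the role that $n_\ell$ played in Section III.

**Lemma 3.** We have $J_0\ge1$, and $J_\ell\le D\min\{1,d/x_\ell\}$ for $\ell\le h$. For $\ell<h$, and $\alpha,\beta,p,t$ as in Lemma 2,

$$
t\,[\Phi(\beta)-\Phi(\alpha)]+x_\ell J_{\ell+1}\ge\frac{\psi(p^2t)}p\,x_\ell\,(J_\ell-\alpha J_{\ell+1}). \tag{13}
$$

For every $\alpha\in[0,1]$,

$$
\sum_{\ell=0}^hJ_\ell+\Phi(1)-\Phi(\alpha)\le(1+e^{-\alpha d})D. \tag{14}
$$

*Proof:* Let $k=\{u,u'\}$, and condition on $W_{\Omega_k}$, $\mathcal Q$ and $\theta=k$. The answers of servers outside $\mathcal T_k$ are then fixed, so $(A_{\downarrow u},A_{\downarrow u'})$ determines $W_k$. These two collections are independent given $W_k$. Hence $1\le J(k,u)+J(k,u')$, which gives $J_0\ge1$.

For (13), fix $v$ and a query $q$ with $\mu_v(q)>0$. By (12), no other queries occur. We form one test for each triple $(k,\mathbf q,w)$, where $v$ is at level $\ell$ of $\mathcal T_k$, $\mathbf q$ is a value of $\mathcal Q$ with $q_v=q$, and $w$ is a value of $W_{\Omega_k}$.

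The target of this test is the parent edge of $v$. For the edge $j$ leading to a child $v'$, let $S_j=A_{\downarrow v'}$, with $\mathbf q$ and $w$ substituted. This is a function of $W_j$ and of the tree files below $v'$. The latter sets of files are disjoint for different children and are not stored at $v$, so the channels act independently. Give the test the weight

$$\nu=\frac{\lambda\,\mathbb P(\mathcal Q=\mathbf q,\ W_{\Omega_k}=w\mid\theta=k)}{\delta^\ell\mu_v(q)}.$$

By Observation 1 and (12), each target has total weight at most $1$. Multiply (8) by $\mu_v(q)$ and sum over $v$ and $q$. The gains sum to $\lambda KJ_\ell/\delta^\ell=x_\ell J_\ell$, and the costs sum to $x_\ell J_{\ell+1}$. This proves (13).

Finally, no proper descendant of $v$ stores the file on its parent edge $i$. Since the files are independent,

$$
J(k,v)\le I(W_i;A_{\downarrow v}\mid W_{\mathcal E\setminus\{i\}},\mathcal Q,\theta=k)=\sum_q\mathbb P(Q_v=q\mid\theta=k)\,H(A_v(q)\mid W_{\mathcal E\setminus\{i\}}). \tag{15}
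$$

Dropping the conditioning in the last entropy gives $J_\ell\le D$. Using also (12) and Observation 1 gives $J_\ell\le d\delta^\ell\Phi(1)/(\lambda K)\le dD/x_\ell$.

The right side of (15) is also at most

$$\sum_q\big[\mathbb P(Q_v=q\mid\theta=k)-\mu_v(q)\big]H(A_v(q))+\sum_q\mu_v(q)H(A_v(q)\mid W_{\mathcal E\setminus\{i\}}).$$

Sum over $v\in\mathcal T_k$ and average over $k$. The first part totals at most $D-\Phi(1)$. By Observation 1, each pair $(v,i)$ arises for at most $K/d$ values of $k$. So by (9), the second part totals at most $\Phi(\alpha)+e^{-\alpha d}\Phi(1)$. This proves (14). ∎

### B. ε-Privacy Converse for Graphs of Large Girth

**Theorem 2.** Let $\mathcal G$ be $d$-regular with girth at least $2h+2$.

(a) If $x=o(d^{h+1})$, then $D^*\ge(1-o(1))\Gamma_h$.

(b) For all $d\ge2$ and $\epsilon\ge0$, we have $D^*\ge\Lambda_0/(4d^{1/2^h})$.

*Proof of (a):* All $o(1)$ terms below depend only on $d$, $x$ and $h$, and not on the protocol. By passing to subsequences, we may assume that every $t_\ell$ converges in $[0,\infty]$. By Lemma 1, there is $g\in\{0,\dots,h\}$ such that the limit is nonzero exactly for $\ell<g$, and $t_\ell\to\infty$ for $-1\le\ell<g-1$. By (4), $\gamma_g\to1$. If $g=0$, the claim follows from $D\ge J_0\ge1$.

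Suppose that $g\ge1$. Define

$$\alpha_\ell=(t_{\ell-1}t_\ell)^{-1/4}\quad(0\le\ell<g),\qquad\alpha_g=1,\qquad p_\ell=\alpha_{\ell+1}-\alpha_\ell.$$

By Lemma 1 and the choice of $g$, we have $\alpha_0d\to\infty$. For $0\le\ell<g$, we also have $\alpha_\ell\ll\alpha_{\ell+1}$ and $\alpha_\ell\sqrt{t_\ell}\to0$. We claim that

$$
\frac{\psi(p_\ell^2t_\ell)}{p_\ell}\ge(1-o(1))\psi(t_\ell),\qquad\alpha_\ell\,\frac{\psi(p_\ell^2t_\ell)}{p_\ell}\to0. \tag{16}
$$

The second statement follows from (3). For $\ell<g-1$, the first also follows from (3), because $p_\ell\sqrt{t_\ell}\sim(t_\ell/t_{\ell+1})^{1/4}\to\infty$. For $\ell=g-1$, we have $p_\ell\to1$, and concavity gives $\psi(p_\ell^2t_\ell)\ge p_\ell^2\psi(t_\ell)$.

Apply (13) at level $\ell$, with the window $[\alpha_\ell,\alpha_{\ell+1}]$ and $t=t_\ell$. Divide by $t_\ell$, and use $x_\ell/t_\ell=\gamma_{\ell+1}$ together with (4) and (16). We obtain

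$$\Phi(\alpha_{\ell+1})-\Phi(\alpha_\ell)+(1+o(1))\gamma_{\ell+1}J_{\ell+1}\ge(1-o(1))(\gamma_\ell-1)J_\ell.$$

All terms are non-negative, so

$$\gamma_\ell J_\ell\le(1+o(1))\big[J_\ell+\Phi(\alpha_{\ell+1})-\Phi(\alpha_\ell)+\gamma_{\ell+1}J_{\ell+1}\big].$$

Chain these inequalities for $\ell=0,\dots,g-1$. The windows are consecutive, so the increments of $\Phi$ telescope. Using $J_0\ge1$, $\gamma_g\to1$ and (14),

$$\Gamma_h\le\gamma_0J_0\le(1+o(1))\Big[\sum_{\ell=0}^gJ_\ell+\Phi(1)-\Phi(\alpha_0)\Big]\le(1+o(1))D.$$

*Proof of (b):* Put $c_h=d$ and $c_\ell=2\sqrt{c_{\ell+1}}$, so that $c_0=4(d/4)^{1/2^h}$. We show by downward induction that $\Lambda_\ell J_\ell\le c_\ell D$. Lemma 3 gives this for $\ell=h$. It also gives it whenever $x_\ell\le1$, since then $\Lambda_\ell=1$.

In the remaining case, let $t=c_{\ell+1}x_\ell/\Lambda_{\ell+1}\ge1$. The induction hypothesis reads $x_\ell J_{\ell+1}\le tD$. By (3), and (13) with the window $[0,1]$,

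$$\sqrt t\,x_\ell J_\ell\le tD+x_\ell J_{\ell+1}\le2tD,$$

which is equivalent to $\Lambda_\ell J_\ell\le c_\ell D$. Taking $\ell=0$ and using $J_0\ge1$ completes the proof. ∎

Theorems 1 and 2 combine to give the main result.

**Theorem 3.** Let $\mathcal G$ be $d$-regular with girth at least $2h+2$. For fixed $h$ and $d\to\infty$,

$$D^*(\mathcal G,\epsilon)\sim\Gamma_h$$

in each of the following cases:

1. $Ke^{-\epsilon}=o(d^h)$.
2. $Ke^{-\epsilon}=o(d^{h+1})$, and every component of $\mathcal G$ is a generalized $(h+1)$-gon.

In addition, for any $d\ge2$ and $h\geq 1$ with $2^h\ge\log_2d$, we have $\Lambda_0/8\le D^*\le16\Lambda_0$ for every $\epsilon\ge0$.

## V. SPECIAL GRAPHS

We first solve (1) away from its transition points. Let $1\le j\le h$, and suppose that $d^{j-1}\ll x\ll d^{h+1}$ and $\gamma_j\to1$. Then $t_{j-1}\to\infty$, so Lemma 1 gives $t_\ell\to\infty$ for all $\ell<j$. By (3) and (4), $\gamma_\ell\sim\sqrt{4x_\ell\gamma_{\ell+1}}$ for $0\le\ell<j$. Since $\sum_{\ell=0}^{j-1}\ell\,2^{-\ell-1}=1-(j+1)2^{-j}$,

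$$
\Gamma_h\sim\prod_{\ell=0}^{j-1}(4x_\ell)^{2^{-\ell-1}}\sim(2Ne^{-\epsilon})^{1-2^{-j}}\,d^{\,j/2^j}. \tag{17}
$$

The condition $\gamma_j\to1$ is automatic if $j=h$. It also holds if $x\ll d^j$, because $1\le\gamma_j\le1+x_j$.

### A. Regular Graphs of Large Girth

**Corollary 1.** Fix $j\ge1$. If $\mathcal G$ is $d$-regular with girth at least $2j+2$ and $d^{j-1}\ll Ke^{-\epsilon}\ll d^j$, then

$$D^*\sim(2Ne^{-\epsilon})^{1-2^{-j}}\,d^{\,j/2^j}.$$

*Proof:* Apply case 1 of Theorem 3 and (17), with $h=j$. ∎

Thus, as far as the girth permits, lowering $\epsilon$ by $\ln d$ adds one level to the optimal tree and halves the distance of the decay exponent from $1$.

### B. Generalized Polygons

**Corollary 2.** If $\mathcal G$ is a $d$-regular generalized $(h+1)$-gon and $d,\epsilon\to\infty$, then $D^*\sim\Gamma_h$. If also $e^\epsilon\ll d^2$, then

$$D^*\sim\frac N2\,(4e^{-\epsilon})^{1-2^{-h}}.$$

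*Proof:* Here $N\sim2d^h$ and $K\sim d^{h+1}$. Apply case 2 of Theorem 3, and then (17) with $j=h$. ∎

For $h=1$ these graphs are the $K_{d,d}$. For $h=2,3,5$ they exist whenever $d-1$ is a prime power (see [15] for $h=3,5$).

| Graph | Girth | $D^*$ for $1\ll e^\epsilon\ll d^2$, up to a factor $1+o(1)$ |
|---|---|---|
| Complete bipartite | 4 | $Ne^{-\epsilon/2}$ |
| Projective plane | 6 | $2^{1/2}Ne^{-3\epsilon/4}$ |
| Generalized quadrangle | 8 | $2^{3/4}Ne^{-7\epsilon/8}$ |
| Generalized hexagon | 12 | $2^{15/16}Ne^{-31\epsilon/32}$ |

**Remark 1.** On these graphs, the protocol of [10, Theorem 1] downloads at least $\frac N2(1-p^d)$, where $1-p=1/(1+e^{\epsilon/2})$. This is $\Theta(N)$ throughout $e^\epsilon=O(d^2)$. For a projective plane at $e^\epsilon=d^2$, we have $x_1\to1$ and $\gamma_1\to2$, so the optimum is $D^*\sim2\sqrt{2d}=\Theta(N^{1/4})$.

### C. Graphs with Equal Size and Degree

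**Corollary 3.** Let $\mathcal G_1$ be a disjoint union of copies of $K_{d,d}$. Let $\mathcal G_2$ be any $d$-regular graph of girth at least $6$ with the same number of vertices. If $d\ll x=Ke^{-\epsilon}\ll d^2$, then

$$\frac{D^*(\mathcal G_2,\epsilon)}{D^*(\mathcal G_1,\epsilon)}\sim\Big(\frac{4x}d\Big)^{1/4}\to\infty.$$

*Proof:* Case 2 of Theorem 3 with $h=1$ gives $D^*(\mathcal G_1,\epsilon)\sim2\sqrt x$. Corollary 1 with $j=2$ gives $D^*(\mathcal G_2,\epsilon)\sim(4x)^{3/4}d^{-1/4}$. ∎

Such pairs exist, since $\mathcal G_2$ can be a disjoint union of $d$ projective planes. The ratio can be as large as $d^{1/4-o(1)}$, whereas at $\epsilon=0$ it is at most $2$.

## VI. CONCLUSION

For regular graphs of girth at least $2h+2$ and growing degree, we determined the $\epsilon$-private download asymptotically when $Ke^{-\epsilon}=o(d^h)$. For regular generalized polygons we did so whenever $\epsilon\to\infty$. The cycle structure of a regular graph affects the perfectly private capacity by at most a factor of two, but it can change the $\epsilon$-private capacity polynomially.

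Our results do not give the leading constant at bounded $\epsilon$. They also leave open the exact behaviour of general graphs of girth $2h+2$ once $Ke^{-\epsilon}$ exceeds $d^h$, and that of irregular graphs.
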